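# HOW MANY MULTIPLIERS CLOSE THE FENCHEL DUALITY GAP OF A DC OPTIMIZATION PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Li, and Yang attached two dual problems to the minimization of $f+g\circ A$, where $f$ and $g$ are differences of convex (DC) functions. One uses the same multiplier for all convex subproblems, and the other uses a separate multiplier for each. We ask how many different multipliers are needed to reduce the duality gap to $\varepsilon$. We treat real-valued functions on Euclidean spaces that satisfy a growth condition and are $C^2$, with nondegenerate Hessians, near a unique minimizer. Let $\nu$ be the larger of the Morse indices of $f$ and $g\circ A$ there. Finitely many multipliers close the gap for some DC decomposition if and only if $\nu=0$. If $\nu\ge1$, every decomposition needs at least $(\nu+1)\log^*(1/\varepsilon)-O(1)$ multipliers, where $\log^*$ is the iterated logarithm. An explicit decomposition, centered at the minimizer, attains this bound up to an additive constant. For $\nu\ge1$, the optimal order becomes $\log\log(1/\varepsilon)$ if the convex components must have Hölder gradients with a given exponent below one, and we determine the leading constant. It becomes $\log(1/\varepsilon)$ if the gradients must be Lipschitz, or if one decomposition must serve all small linear perturbations.

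**Key words.** Fenchel duality, DC programming, DC decomposition, Morse index, iterated logarithm

**AMS subject classifications.** 90C26, 90C46, 49N15

## 1. Introduction.

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $A:X\to Y$ be linear, and let $f:X\to\mathbb R$ and $g:Y\to\mathbb R$ be DC functions. We study the problem

$$(P)\qquad \inf_{x\in X}\{f(x)+g(Ax)\}.$$

A *decomposition* is a quadruple $\mathcal D=(f_1,f_2,g_1,g_2)$ of real-valued convex functions with $f=f_1-f_2$ and $g=g_1-g_2$. Each pair $(u,v)$ in $H^*:=\operatorname{dom}f_2^*\times\operatorname{dom}g_2^*$ defines a convex subproblem, in which $f_2$ and $g_2$ are replaced by their largest affine minorants with slopes $u$ and $v$. The Fenchel dual of this subproblem has the objective

$$\Phi(u,v,y):=-f_1^*(u-A^*y)+f_2^*(u)-g_1^*(y+v)+g_2^*(v).$$

Fang, Li, and Yang [11] introduced the dual problems

$$(D^F)\quad \sup_{y\in Y}\ \inf_{(u,v)\in H^*}\Phi(u,v,y),\qquad\qquad (D^C)\quad \inf_{(u,v)\in H^*}\ \sup_{y\in Y}\Phi(u,v,y).$$

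They studied weak, strong, and stable duality for these problems in locally convex spaces by means of epigraphs of conjugates. Their work extends [16] and uses a convexification that goes back to Toland [20]; see [10] for a recent version with generalized conjugates.

Write $v(\cdot)$ for optimal values. In our setting $(D^F)$ is the ordinary Fenchel dual of $(P)$, which may have a gap, while $v(D^C)=v(P)$ by Fenchel's theorem. The price of closing the gap is that one multiplier is replaced by an infinite family. It is natural to ask how much of this family is needed. We therefore consider

$$(D^k)\qquad \sup_{y_1,\dots,y_k\in Y}\ \inf_{(u,v)\in H^*}\ \max_{1\le i\le k}\Phi(u,v,y_i),$$

so that $v(D^F)=v(D^1)\le v(D^2)\le\dots\le v(D^C)$. Let $N_{\mathcal D}(\varepsilon)$ be the least number of multipliers with which this objective reaches $v(P)-\varepsilon$. The two ends of the chain do not depend on $\mathcal D$, but $N_{\mathcal D}$ does.

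Choosing among $k$ responses fixed in advance is the idea of finite adaptability in robust optimization, due to Bertsimas and Caramanis [2]; its convergence is examined in [14]. Exactness with one more response than the dimension of the uncertain parameter is known for costs that are linear or concave in that parameter [12], [15]. The corresponding hypothesis here, convexity of $\Phi$ in $(u,v)$, generally fails. Under compactness, convexity, and Hölder assumptions, Rezaei, Wei, and Han [18] obtain errors that decay as a power of $k$.

The choice of a DC decomposition has been studied for primal methods in [1], [3], and Pirani [17] bounds the number of cutting planes by a power of $1/\varepsilon$ that depends on this choice. Our question is also related to the cluster problem of branch and bound [8], [21], where the number of boxes is governed by second-order behavior near a minimizer. To our knowledge, the number of multipliers needed between $(D^F)$ and $(D^C)$ has not been studied.

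We determine this number under assumptions (A1)–(A3) of section 2: a unique minimizer $\bar x$, local $C^2$ smoothness with nondegenerate Hessians, and a growth condition. Let $F:=\nabla^2f(\bar x)$ and $G:=\nabla^2g(A\bar x)$. Writing $\operatorname{ind}$ for the number of negative eigenvalues (the Morse index), put

$$\nu:=\max\{\operatorname{ind}F,\ \operatorname{ind}A^*GA\},\qquad \mu:=\operatorname{ind}F+\operatorname{ind}G. \tag{1.1}$$

Some decomposition has $N_{\mathcal D}(0)<\infty$ if and only if $\nu=0$. If $\nu\ge1$, the smallest possible growth of $N_{\mathcal D}(\varepsilon)$ as $\varepsilon\downarrow0$ is as follows.

| Decompositions allowed | Optimal number of multipliers |
|---|---|
| all | $(\nu+1)\log^*(1/\varepsilon)+O(1)$ |
| class $C^{1,\alpha}$, $0<\alpha<1$ | $(\mu+1)\dfrac{\log\log(1/\varepsilon)}{\log(1/\alpha)}+O(1)$ |
| class $C^{1,1}$ | of order $\log(1/\varepsilon)$ |

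These bounds hold for each individual problem. In particular, when $\nu\ge1$ no $(D^k)$ is exact, yet for a suitable decomposition the reciprocal of the gap is a tower of exponentials of height $k/(\nu+1)+O(1)$.

Informally, a multiplier at distance $\sigma$ from $\nabla g(A\bar x)$ helps at a distance $r\ll\sigma$ from $\bar x$ only if the slopes of $f_2$ or $g_2$ change by about $\sigma$ on the scale $r$. A convex function has bounded total change of slope along a segment. So this multiplier covers about $1/\sigma$ dyadic scales, and the next one is needed at distance about $e^{-1/\sigma}$.

Our results count multipliers and do not bound the cost of finding them. The optimal decomposition is centered at $A\bar x$, and we prove that such dependence on the solution is unavoidable: when $\nu\ge1$, a fixed decomposition needs at least order $\log(1/\varepsilon)$ multipliers for almost every small linear perturbation of $(P)$.

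Section 2 contains the assumptions and some elementary lemmas. Lower bounds are proved in section 3 and matching upper bounds in section 4. Section 5 treats perturbations.

## 2. Notation and preliminaries.

Norms are Euclidean, and spaces are identified with their duals. Positive constants $c,C$ may change from line to line. They may depend on the problem and the decomposition, but not on $\varepsilon$ or on the multipliers.

For a real-valued convex function $h$ and $w\in\operatorname{dom}h^*$, define the Young–Fenchel gap

$$\Gamma_h(w;x):=h(x)+h^*(w)-\langle w,x\rangle\ge0.$$

If $w\in\partial h(a)$, then $\Gamma_h(w;x)=h(x)-h(a)-\langle w,x-a\rangle$. The definition of the conjugate gives

$$\Phi(u,v,y)=\inf_{x\in X,\,z\in Y}\{f(x)+g(z)+\langle y,Ax-z\rangle+\Gamma_{f_2}(u;x)+\Gamma_{g_2}(v;z)\}. \tag{2.1}$$

The following assumptions are in force throughout.

**(A1)** $(P)$ has a unique optimal solution $\bar x$, the functions $f$ and $g$ are $C^2$ near $\bar x$ and $A\bar x$, respectively, and $F+A^*GA$ is positive definite.

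**(A2)** For some $\rho>0$ and all $x,z$, we have $f(x)+g(z)+\rho\|Ax-z\|\ge\rho^{-1}(\|x\|+\|z\|)-\rho$.

**(A3)** The quadratic forms of $F$ and $G$, and the restriction of the latter to $\operatorname{ran}A$, are nondegenerate.

**Definition 2.1.** *Let $\varepsilon\ge0$ and $0<\alpha\le1$.*

(a) *A set $S\subseteq Y$ is an $\varepsilon$-certificate for $\mathcal D$ if for each $(u,v)\in H^*$ there is $y\in S$ with $\Phi(u,v,y)\ge v(P)-\varepsilon$. Such a $y$ is said to serve $(u,v)$.*

(b) *$N_{\mathcal D}(\varepsilon)$ is the least cardinality of a finite $\varepsilon$-certificate, or $+\infty$ if there is none.*

(c) *$\mathcal D$ is of class $C^{1,\alpha}$ if $f_2$ and $g_2$ have $\alpha$-Hölder gradients near $\bar x$ and $A\bar x$, respectively.*

*Remark 2.1.* The strong $F$-duality of [11] says that $N_{\mathcal D}(0)=1$, and the strong $C$-duality says that $Y$ is a $0$-certificate. Assumption (A2) holds, for example, if $f\ge c\|\cdot\|-C$ and $g$ is bounded below. Some such assumption is needed: taking $u\in\partial f_2(x)$ and $v\in\partial g_2(z)$ in (2.1) shows that a finite certificate can exist only if the left side of (A2) is bounded below for some $\rho$.

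*Remark 2.2 (normalization).* Put $\bar y:=\nabla g(A\bar x)$, so that $\nabla f(\bar x)=-A^*\bar y$. Replace $f$ and $g$ by

$$f(\bar x+x)-f(\bar x)+\langle\bar y,Ax\rangle\qquad\text{and}\qquad g(A\bar x+z)-g(A\bar x)-\langle\bar y,z\rangle,$$

and replace $f_2,g_2$ by $f_2(\bar x+\cdot)$, $g_2(A\bar x+\cdot)$. The assumptions are preserved, and by (2.1) certificates are translated by $-\bar y$. In the lemmas and proofs we therefore assume that $\bar x=0$, $v(P)=0$, and

$$f(x)+g(z)=q(x,z)+o(\|x\|^2+\|z\|^2),\qquad q(x,z):=\tfrac12\langle Fx,x\rangle+\tfrac12\langle Gz,z\rangle, \tag{2.2}$$

with $f(0)=g(0)=0$.

A gluing argument of the kind used by Hartman [13] shows that the classes in Definition 2.1(c) are nonempty.

**Lemma 2.2.** *There is a decomposition of class $C^{1,1}$.*

*Proof.* Choose $r,k>0$ such that $f+k\|\cdot\|^2$ is convex for $\|x\|<3r$. For large $L$, the convex function $\vartheta:=f_2+L(\|\cdot\|^2-2r^2)$ is negative for $\|x\|\le r$ and positive for $\|x\|\ge2r$. Then $\tilde f_2:=k\|\cdot\|^2+\max\{0,\vartheta\}$ is convex, and it is quadratic near $0$. Since $f+\vartheta$ is convex, $f+\tilde f_2$ is locally convex both for $\|x\|<3r$ and for $\|x\|>2r$. Hence it is convex. The same construction applies to $g$. ∎

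Parts (i) and (ii) of the next lemma are classical facts on positive spanning sets [6].

**Lemma 2.3.** *Let $W$ be a Euclidean space of dimension $l\ge1$.*

(i) *Given at most $l$ vectors $\xi\in W$, some unit vector $\theta\in W$ satisfies $\langle\xi,\theta\rangle\le0$ for all of them.*

(ii) *There is a set $Z(W)\subset W$ of $l+1$ vectors of norm $l$ such that $\max_{\zeta\in Z(W)}\langle\zeta,\xi\rangle\ge\|\xi\|$ for all $\xi\in W$.*

(iii) *Given $k$ vectors $\xi\in W$, some unit vector $e\in W$ satisfies $|\langle\xi,e\rangle|\ge c\|\xi\|/(k+1)$ for all of them, where $c$ depends only on $l$.*

*Proof.* (i) If the vectors form a basis, solve the equations $\langle\xi,\theta\rangle=-1$ and normalize. Otherwise take $\theta$ orthogonal to all of them.

(ii) Take the vertices of a regular simplex circumscribed about the unit ball.

(iii) For a uniformly random unit vector $e$, the event $|\langle\xi,e\rangle|<t\|\xi\|$ has probability at most $Ct$. Apply the union bound. ∎

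For $t>0$, let $\log^*t$ be the least number of applications of $\log$ that brings $t$ to a value at most $1$. For small $\varepsilon>0$, put

$$L_0(\varepsilon):=\log^*(1/\varepsilon),\qquad L_\alpha(\varepsilon):=\frac{\log\log(1/\varepsilon)}{\log(1/\alpha)}\quad(0<\alpha<1).$$

Each of these functions changes by $O(1)$ when $\varepsilon$ is replaced by $c\varepsilon^b$ with fixed $b,c>0$.

**Lemma 2.4.** *Fix $b,c>0$ and $0<\alpha<1$, and let $r_0>0$ be sufficiently small.*

(i) *If $r_{j+1}=\exp(-r_j^{-b})$, then $r_{j+1}\le r_j^2$ and $L_0(r_j)=j+O(1)$.*

(ii) *If $r_{j+1}=(cr_j)^{1/\alpha}$, then $r_j$ decreases to $0$ and $L_\alpha(r_j)=j+O(1)$.*

*Proof.* Put $s_j:=\log(1/r_j)$. In (i) we have $s_{j+1}=e^{bs_j}$. For large $s_0$ this gives

$$s_{j+1}\ge2s_j,\qquad \tfrac b2s_{j+1}\ge\exp(\tfrac b2s_j),\qquad 2bs_{j+1}\le\exp(2bs_j).$$

At each step, therefore, $\log^*(bs_j/2)$ increases by at least one and $\log^*(2bs_j)$ by at most one. Both differ from $L_0(r_j)$ by $O(1)$. In (ii), the positive number $s_j-(\log c)/(1-\alpha)$ is multiplied by $1/\alpha$ at each step. ∎

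## 3. The Morse indices and lower bounds.

Fix a decomposition $\mathcal D$, and suppose through Theorem 3.3 that $\nu\ge1$. Choose a subspace $W\subseteq X$ of dimension $\nu$ on which $F$ or $A^*GA$ is negative definite, and let $P_W$ be the orthogonal projection onto it. For $S\subseteq Y$, put

$$(\phi_-,\phi_+,\Xi):=(f,\ g\circ A,\ P_WA^*S)\qquad\text{or}\qquad(\phi_-,\phi_+,\Xi):=(g\circ A,\ f,\ -P_WA^*S)$$

in the first and second case, respectively. By (2.2), we can fix $\delta\in(0,1/2]$ such that, for all small $r>0$,

$$\phi_-(a)+\phi_+(b)\le-2\delta r^2\quad\text{if } a,b\in W,\ \ r/2\le\|a\|\le2r,\ \ \|b\|\le2\delta r. \tag{3.1}$$

Put $M:=6/\delta$ and $\chi:=f_2+g_2\circ A-f_2(0)-g_2(0)$. By convexity, $\chi_r(x):=\chi(rx)/r$ is nondecreasing in $r>0$. We measure how far $\chi$ is from being homogeneous on the scale $r$ by

$$\operatorname{osc}(r):=\max\{\chi_{Mr}(x)-\chi_r(x):x\in W,\ \|x\|\le2\}.$$

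**Lemma 3.1.** *There are $C,\bar r>0$ with the following property. Let $0<r\le\bar r$, let $S$ be an $\varepsilon$-certificate with $\varepsilon\le\delta r^2$, let $\theta,e\in W$ be unit vectors, and let $0\le\beta\le\delta$. Then there is $\xi\in\Xi$ such that $\tau_1:=\langle\xi,\theta\rangle$ and $\tau_2:=\beta\langle\xi,e\rangle$ satisfy:*

(i) *$\tau_1\ge\delta r$;*

(ii) *if $|\tau_2|/\tau_1\notin(\delta/2,2)$, then $\max\{\tau_1,|\tau_2|\}\le C(r+\operatorname{osc}(r))$.*

*Proof.* Put $a:=r(\theta+\beta e)$ and $b:=r(\delta\theta+\beta e)$. In the first case choose $(u,v)\in\partial f_2(a)\times\partial g_2(Ab)$, and in the second choose $(u,v)\in\partial f_2(b)\times\partial g_2(Aa)$. Let $y\in S$ serve $(u,v)$, and let $\xi$ be the corresponding element of $\Xi$.

If $h$ is convex, $h(0)=0$, and $w\in\partial h(x)$, then $\langle w,x\rangle\ge h(x)$. Consequently,

$$0\le\Gamma_h(w;tx)\le h(tx)-th(x)\qquad(t\ge1).$$

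Apply this to $f_2-f_2(0)$ and $g_2-g_2(0)$. Evaluating (2.1) at $(ta,t'Ab)$ in the first case and at $(t'b,tAa)$ in the second, we obtain for all $t,t'\ge1$

$$\phi_-(ta)+\phi_+(t'b)+\langle\xi,ta-t'b\rangle+[\chi(ta)-t\chi(a)]+[\chi(t'b)-t'\chi(b)]\ge-\varepsilon. \tag{3.2}$$

For $t=t'=1$, (3.1) and (3.2) give $(1-\delta)r\tau_1\ge\delta r^2$, which proves (i).

For $t,t'\in\{1,M\}$, each bracket in (3.2) is at most $Mr\operatorname{osc}(r)$, and the first two terms are $O(r^2)$. Hence

$$t'(\delta\tau_1+\tau_2)-t(\tau_1+\tau_2)\le C(r+\operatorname{osc}(r)). \tag{3.3}$$

There are three possibilities in (ii), and $M\ge12$.

- If $|\tau_2|\le\delta\tau_1/2$, take $(t,t')=(1,M)$. The left side of (3.3) is at least $3\tau_1-2\tau_1=\tau_1$.
- If $\tau_2\ge2\tau_1$, take $(t,t')=(1,M)$. The left side is at least $(M-3/2)\tau_2\ge\tau_2$.
- If $\tau_2\le-2\tau_1$, take $(t,t')=(M,1)$. The left side is at least $(M/2-1)|\tau_2|\ge|\tau_2|$.

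This proves (ii). ∎

The next lemma finds a scale on which $\chi$ is nearly homogeneous in all directions at once. Its proof is the usual pigeonhole argument of quantitative differentiation; compare [5].

**Lemma 3.2.** *There is $C>0$ such that, for every sufficiently small $\gamma>0$, some $r\in[\exp(-\gamma^{-\nu-2}),\gamma]$ satisfies $\operatorname{osc}(r)\le C\gamma$.*

*Proof.* Let $L$ be a Lipschitz constant of $\chi$ on the unit ball. For $r\le1/2$, the function $\chi_r$ is $L$-Lipschitz and bounded in absolute value by $2L$ on the ball of radius $2$ in $W$. Take a $\gamma$-net $E$ of this ball with at most $(5/\gamma)^\nu$ points. Put $r_i:=\gamma M^{-i}$ and $I:=\lceil\gamma^{-\nu-1}\rceil$. Then

$$\sum_{i=1}^{I}\sum_{x\in E}\big(\chi_{r_{i-1}}(x)-\chi_{r_i}(x)\big)\le4L(5/\gamma)^\nu,$$

and all the terms are nonnegative. For some $i$ the inner sum is at most $4L5^\nu\gamma$, and so $\operatorname{osc}(r_i)\le(4\cdot5^\nu+2)L\gamma$. Finally, $r_i\ge\gamma M^{-I}\ge\exp(-\gamma^{-\nu-2})$ for small $\gamma$. ∎

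**Theorem 3.3.** *Assume* (A1)–(A3) *and $\nu\ge1$. For every decomposition $\mathcal D$ there is $C$ such that*

$$N_{\mathcal D}(\varepsilon)\ge(\nu+1)\log^*(1/\varepsilon)-C\qquad(0<\varepsilon<1).$$

*In particular, $N_{\mathcal D}(0)=+\infty$.*

*Proof.* Take $\gamma_0>0$ small, and put $\gamma_{j+1}:=\exp(-\gamma_j^{-\nu-3})$. Let $S$ be a finite $\varepsilon$-certificate, and let $n_j$ be the number of $\xi\in\Xi$ with $\|\xi\|\ge\sqrt{\gamma_j}$. By Lemma 2.4(i), it suffices to prove that

$$\varepsilon\le\gamma_j\quad\Longrightarrow\quad n_j\ge(\nu+1)j. \tag{3.4}$$

This is clear for $j=0$. Suppose that it holds for $j$, that $\varepsilon\le\gamma_{j+1}$, and that $n_{j+1}<(\nu+1)(j+1)$. Call $\xi\in\Xi$ *large* if $\|\xi\|\ge\sqrt{\gamma_j}$, *small* if $\|\xi\|<\sqrt{\gamma_{j+1}}$, and *medium* otherwise. There are $n_{j+1}-n_j\le\nu$ medium vectors and $k:=n_j<(\nu+1)(j+1)$ large ones.

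By Lemma 2.3, there are unit vectors $\theta,e\in W$ such that

$$\langle\xi,\theta\rangle\le0\ \text{ for all medium }\xi,\qquad |\langle\xi,e\rangle|\ge\frac{c\sqrt{\gamma_j}}{k+1}\ \text{ for all large }\xi.$$

Consider the $k+1$ numbers $\beta=\delta(\delta/4)^i$, $0\le i\le k$. For each large $\xi$ with $\langle\xi,\theta\rangle>0$, at most one of them puts $\beta|\langle\xi,e\rangle|/\langle\xi,\theta\rangle$ in the interval $(\delta/2,2)$. Choose a $\beta$ for which this happens for no such $\xi$.

Take $r$ from Lemma 3.2 with $\gamma=\gamma_j$. Then $\gamma_{j+1}\le r^{1/\gamma_j}\le r^4$. Since $r\le\gamma_0$ is small, $\varepsilon\le\delta r^2$ and $\sqrt{\gamma_{j+1}}<\delta r$. Lemma 3.1 now provides a vector $\xi$ with $\langle\xi,\theta\rangle\ge\delta r$. It is neither small nor medium, so it is large. By the choice of $\beta$, part (ii) of that lemma applies and gives

$$\delta\Big(\frac\delta4\Big)^k\frac{c\sqrt{\gamma_j}}{k+1}\le C(r+\operatorname{osc}(r))\le C\gamma_j.$$

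Since $k<(\nu+1)(j+1)$, it follows that $\gamma_j\ge C_1^{-(j+1)}$, where $C_1$ is independent of $j$, $S$, and $\gamma_0$. On the other hand, $\gamma_j\le\gamma_0^{j+1}$ by Lemma 2.4(i). Choosing $\gamma_0<1/C_1$ gives a contradiction and proves (3.4). ∎

For smoother decompositions the bound is larger, and the index $\mu$ replaces $\nu$.

**Theorem 3.4.** *Assume* (A1)–(A3) *and $\mu\ge1$, and let $\mathcal D$ be of class $C^{1,\alpha}$. Then, for small $\varepsilon>0$,*

$$N_{\mathcal D}(\varepsilon)\ge\begin{cases}(\mu+1)L_\alpha(\varepsilon)-C,&0<\alpha<1,\\ c\log(1/\varepsilon),&\alpha=1.\end{cases}$$

*Proof.* Let $W'\subseteq X\times Y$ be a subspace of dimension $\mu$ on which $q$ is negative definite. There is $c_0>0$ such that $f(r\theta)+g(r\theta')\le-2c_0r^2$ for all unit vectors $(\theta,\theta')\in W'$ and all small $r>0$.

Let $S$ be an $\varepsilon$-certificate with $\varepsilon\le c_0r^2$, and let $y\in S$ serve $(\nabla f_2(r\theta),\nabla g_2(r\theta'))$. Evaluating (2.1) at $(r\theta,r\theta')$ gives

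$$\langle y,A\theta-\theta'\rangle\ge c_0r. \tag{3.5}$$

At $(0,ry/\|y\|)$ both gaps in (2.1) are $O(r^{1+\alpha})$, so $r\|y\|\le Cr^{1+\alpha}$. Thus $y$ lies in an annulus $c_1r\le\|y\|\le C_1r^\alpha$ with fixed constants $0<c_1<C_1$. Every unit vector of $W'$ has a multiplier in this annulus satisfying (3.5). By Lemma 2.3(i), the annulus contains at least $\mu+1$ points of $S$.

Take $r_0$ small and $r_{j+1}:=(c_1r_j/(2C_1))^{1/\alpha}$. The corresponding annuli are disjoint. The number of $j$ with $c_0r_j^2\ge\varepsilon$ is $L_\alpha(\varepsilon)+O(1)$ if $\alpha<1$, by Lemma 2.4(ii), and is at least $c\log(1/\varepsilon)$ if $\alpha=1$. ∎

## 4. Regularized decompositions and sharp bounds.

For a convex function $h:Y\to\mathbb R$, define the decomposition

$$\mathcal D+h:=(f_1+h\circ A,\ f_2+h\circ A,\ g_1+h,\ g_2+h).$$

We show that explicit radial functions $h$ attain the bounds of section 3.

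**Lemma 4.1.** *Suppose that $h(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Suppose also that for all $a,b\in Y$, $w\in\partial h(a)$, and $w'\in\partial h(b)$ there is $y\in S$ such that*

$$T:=f(x)+g(z)+\langle y,Ax-z\rangle+\Gamma_h(w;Ax)+\Gamma_h(w';z)\ge-\varepsilon\quad\text{for all }x,z. \tag{4.1}$$

*Then $S$ is an $\varepsilon$-certificate for $\mathcal D+h$.*

*Proof.* For real-valued convex functions, [19, Theorems 16.3 and 16.4] give

$$(f_2+h\circ A)^*(u)=\min_{w\in Y}\{f_2^*(u-A^*w)+h^*(w)\}.$$

If this value is finite and $w$ attains it, then

$$\Gamma_{f_2+h\circ A}(u;x)=\Gamma_{f_2}(u-A^*w;x)+\Gamma_h(w;Ax)\ge\Gamma_h(w;Ax).$$

Similarly, $\Gamma_{g_2+h}(v;\cdot)\ge\Gamma_h(w';\cdot)$ for some $w'$. By the growth of $h$, every vector is a subgradient of $h$ at some point. The assertion follows from (2.1). ∎

For an orthogonal projection $B$ of $Y$ and $s,z\in Y$, put

$$d_1(s,z):=\|B(s-z)\|,\qquad d_2(s,z):=\|s\|+\|z\|-\|s+z\|,\qquad d_3(s,z):=\operatorname{dist}(z,\operatorname{ran}A).$$

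These functions are nonnegative and positively homogeneous. Both $d_1$ and $d_1+d_2+d_3$ are $4$-Lipschitz for the norm $\|s\|+\|z\|$.

**Lemma 4.2.** *The implication*

$$(x,z)\ne0,\quad d(Ax,z)=0\quad\Longrightarrow\quad q(x,z)>0 \tag{4.2}$$

*holds*

(i) *with $d=d_1+d_2+d_3$, for some $B$ of rank $\nu$;*

(ii) *with $d=d_1$, for some $B$ of rank $\mu$.*

*Proof.* (i) Choose a basis $(e_i)$ of $X$ that is orthonormal for $F+A^*GA$ and diagonalizes $A^*GA$, with diagonal entries $t_i$. The entries of $F$ are then $1-t_i$. By (A3), no $t_i$ equals $1$, and the $e_i$ with $t_i=0$ span $\ker A$. There are $\operatorname{ind}A^*GA$ indices with $t_i<0$ and $\operatorname{ind}F$ indices with $t_i>1$.

Form as many disjoint pairs $(i,j)$ with $t_i<0$ and $t_j>1$ as possible. For each pair take a vector $e_i\cos\varphi+e_j\sin\varphi$ with $t_i\cos^2\varphi+t_j\sin^2\varphi=1/2$. Let $V$ be spanned by these vectors and the $e_i$ with $0\le t_i<1$. Then $V$ has codimension $\nu$ and contains $\ker A$. Moreover, $F$ is positive definite on $V$, and $G$ is positive definite on $AV$. Let $B$ project onto the orthogonal complement of $AV$ in $\operatorname{ran}A$. Its rank is $\nu$.

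Suppose that $(x,z)\ne0$ and $d(Ax,z)=0$. Then $z\in\operatorname{ran}A$, and $Ax=t\theta$, $z=t'\theta$ for a unit vector $\theta$ and some $t,t'\ge0$. If $t=t'$, then $q(x,z)>0$ by (A1). Otherwise $B\theta=0$, so $x\in V$ and $z\in AV$, and again $q(x,z)>0$.

(ii) The form $q$ is nondegenerate, has index $\mu$, and is positive definite on the graph of $A$. Diagonalizing $q$ on the $q$-orthogonal complement of this graph, we extend the graph to a positive definite subspace $V'$ of codimension $\mu$. The map $(x,z)\mapsto Ax-z$ is onto $Y$, and its kernel is the graph. Let $B$ project onto the orthogonal complement of the image of $V'$. Then $B$ has rank $\mu$, and $d_1(Ax,z)=0$ exactly on $V'$. ∎

The next lemma uses a compactness argument familiar from the Finsler–Debreu lemma [7].

**Lemma 4.3.** *Let $d$ be as in either part of Lemma 4.2, and write $\lambda:=\|Ax\|+\|z\|$. There are $c,\rho_1,\Lambda>0$ and $\kappa\in(0,1]$ such that, for all $x,z$,*

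(i) *$f(x)+g(z)\ge c\min\{1,\lambda^2\}-\rho_1\|Ax-z\|$;*

(ii) *$f(x)+g(z)\ge-\Lambda\lambda^2$;*

(iii) *$f(x)+g(z)\ge0$ if $\lambda\le\kappa$ and $d(Ax,z)\le\kappa\lambda$.*

*Proof.* By (A2), $f(x)+g(z)+\rho\|Ax-z\|\ge1$ outside a bounded set. On that set, (A1) and the local Lipschitz continuity of $g$ give

$$f(x)+g(Ax)\ge c\|x\|^2,\qquad g(z)\ge g(Ax)-C\|Ax-z\|.$$

There we also have $\|z\|^2\le C(\|x\|^2+\|Ax-z\|)$. Hence

$$f(x)+g(z)\ge c\min\{1,\|x\|^2+\|z\|^2\}-\rho_1\|Ax-z\| \tag{4.3}$$

everywhere, which implies (i).

If (ii) fails for every $\Lambda$, there are points $(x_i,z_i)$ with $f(x_i)+g(z_i)<-i\lambda_i^2$, and (4.3) gives $\lambda_i\le\rho_1/i$. If (iii) fails for every $\kappa$, there are points with $f(x_i)+g(z_i)<0$, $\lambda_i\le1/i$, and $d(Ax_i,z_i)\le\lambda_i/i$.

In either case, the points are nonzero and tend to $0$ by (4.3). Let $(x,z)$ be a cluster point of their normalizations to unit length. By (2.2), $q(x,z)\le0$. In the first case $i\lambda_i^2\le C(\|x_i\|^2+\|z_i\|^2)$, so $Ax=z=0$. In the second case $d(Ax,z)=0$ by homogeneity. Both conclusions contradict (4.2). ∎

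We now define the regularizing functions. Put

$$\psi_0(t):=\int_0^t\frac{d\tau}{\max\{2,\log(1/\tau)\}},\qquad h_0(z):=\|z\|^2+\|z\|+\psi_0(\|z\|),$$

and, for $0<\alpha\le1$,

$$\psi_\alpha(t):=t^{1+\alpha},\qquad h_\alpha(z):=\|z\|^2+\psi_\alpha(\|z\|).$$

Each $\psi_\alpha$ is convex with $\psi_\alpha'(0)=0$, and $\psi_\alpha''$ is nonincreasing on $(0,1/8]$. For $0<R\le1/16$, define the increasing function

$$\omega(R):=R\,\psi_\alpha''(2R)=\begin{cases}1/(2\log^2(2R)),&\alpha=0,\\ \alpha(1+\alpha)2^{\alpha-1}R^\alpha,&0<\alpha\le1.\end{cases}$$

Let $\Psi:=\psi_\alpha(\|\cdot\|)$. The function $\psi_\alpha(t)-\psi_\alpha''(2R)t^2/2$ is convex and nondecreasing on $[0,2R]$. So $\Psi$ is strongly convex with modulus $\omega(R)/R$ on the ball of radius $2R$. For $\|a\|\le R$, $t:=\|s-a\|$, and $0<\tau\le1$, it follows that

$$\Gamma_\Psi(\nabla\Psi(a);s)\ge\frac{\omega(R)}2\min\Big\{\frac{t^2}R,\,t\Big\}\ge\frac{\omega(R)\,\tau}2\max\{t-\tau R,0\}. \tag{4.4}$$

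Indeed, the first inequality is strong convexity when $t\le R$, and it extends to $t>R$ by convexity along rays from $a$.

**Proposition 4.4.** *Let $0\le\alpha\le1$. Take $d$ and $B$ from Lemma* 4.2(i) *if $\alpha=0$ and from Lemma* 4.2(ii) *otherwise, and put $l:=\operatorname{rank}B$. For each sufficiently small $R_0>0$ there are $K_0,k_0$ such that the following hold for all $K\ge K_0$ and all decompositions $\mathcal D$.*

(i) *If $R_0>R_1>\dots>R_J>0$ and $R_j\le\omega(R_{j+1})$ for $j<J$, then*

$$N_{\mathcal D+Kh_\alpha}(2\Lambda R_J^2)\le(l+1)J+k_0.$$

(ii) *If $l=0$, then $N_{\mathcal D+Kh_\alpha}(0)\le k_0$.*

*The threshold for $R_0$ and the numbers $K_0,k_0$ depend on $f$ and $g$ only through $B$ and the constants in Lemma 4.3.*

*Proof.* Put $\eta:=\kappa/6$ and $\sigma_j:=4\Lambda R_j/\eta$, and require $R_0\le\min\{1/16,\ \kappa/2,\ \eta^2/(64\Lambda)\}$. Let $S$ consist of

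- the origin and the set $\rho_1Z(Y)$;
- finite $\eta/4$-nets of the unit spheres of $Y$ and of $\ker A^*$;
- if $l\ge1$, the sets $\sigma_jZ(\operatorname{ran}B)$ for $0\le j<J$.

Then $|S|\le(l+1)J+k_0$, with $k_0$ independent of $J$. We verify (4.1) for $h=Kh_\alpha$. All requirements that $K$ be large are independent of $J$ and of the points considered.

Fix $a,b,w,w'$ as in Lemma 4.1. For $x\in X$ and $z\in Y$, write

$$s:=Ax,\qquad R:=\|a\|+\|b\|,\qquad\Delta:=\|s-a\|+\|z-b\|,$$

so that $|\lambda-R|\le\Delta$. By the subdifferential sum rule, the gaps in (4.1) split according to the summands of $h_\alpha$. Thus

$$T\ge T_0+\langle y,s-z\rangle+K\Sigma_\Psi+K\Sigma_0,\qquad T_0:=f(x)+g(z)+\tfrac K2\Delta^2.$$

Here $\Sigma_\Psi\ge0$ is the sum of the two gaps of $\Psi$, and $\Sigma_0\ge0$ is the sum of the two gaps of the norm (absent if $\alpha>0$). Lemma 4.3(ii) gives $T_0\ge-\Lambda(R+\Delta)^2+K\Delta^2/2$. Hence, for large $K$,

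$$T_0\ge-2\Lambda R^2\ \text{ always},\qquad T_0\ge0\ \text{ if }\Delta\ge\eta R/4. \tag{4.5}$$

In each case below, $y$ is chosen from $a$ and $b$ alone.

*Case 1: $R>R_0$.* Choose $y\in\rho_1Z(Y)$ with $\langle y,a-b\rangle\ge\rho_1\|a-b\|$. With $\rho_2:=(m+1)\rho_1$, Lemma 4.3(i) gives

$$T\ge c\min\{1,\lambda^2\}-\rho_2\Delta+\tfrac K2\Delta^2. \tag{4.6}$$

This is nonnegative if $\Delta\ge2\rho_2/K$. Otherwise, for large $K$, we have $\lambda\ge R_0/2$ and $T\ge cR_0^2/4-2\rho_2^2/K\ge0$.

*Case 2: $R\le R_0$ and $d(a,b)\le3\eta R$.* Choose $y=0$. By (4.5), we may assume that $\Delta<\eta R/4$. Then $2R/3\le\lambda\le2R\le\kappa$ and

$$d(s,z)\le3\eta R+4\Delta\le4\eta R\le\kappa\lambda.$$

So $T\ge0$ by Lemma 4.3(iii).

In the remaining cases $0<R\le R_0$, and some summand of $d(a,b)$ is at least $\eta R$.

*Case 3: $d_1(a,b)\ge\eta R$.* This forces $l\ge1$. If $R\le R_J$, then $y=0$ gives $T\ge-2\Lambda R_J^2$. Otherwise $R_{j+1}<R\le R_j$ for some $j<J$. Choose $y\in\sigma_jZ(\operatorname{ran}B)$ with $\langle y,a-b\rangle\ge\sigma_j\eta R$. Then

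$$\langle y,s-z\rangle\ge\sigma_j(\eta R-l\Delta).$$

Apply (4.4) at $a$ and at $b$ with $\tau=\eta/(4l)$. Since $\omega(R)\ge R_j$, we obtain, provided that $K\tau/2\ge4\Lambda l/\eta$,

$$K\Sigma_\Psi\ge\sigma_jl(\Delta-2\tau R)=\sigma_j(l\Delta-\eta R/2).$$

Together with (4.5), these estimates give

$$T\ge-2\Lambda R^2+\sigma_j\eta R/2=2\Lambda R(R_j-R)\ge0.$$

*Case 4: $\alpha=0$, and $d_2(a,b)\ge\eta R$ or $d_3(a,b)\ge\eta R$.* In either event $\|b\|\ge\eta R/2$. Put $\hat b:=b/\|b\|$, and define $\hat a$ likewise if $a\ne0$. The gap of the norm at $b$ is $\|z\|-\langle\hat b,z\rangle$.

If $e,y$ are unit vectors with $\langle y,e\rangle\ge\eta/4$, and $K\ge4/\eta$, then

$$\|Ke-y\|\le K-\langle y,e\rangle+\frac1{2K}\le K-\frac\eta8.$$

Therefore

$$K(\|\xi\|-\langle e,\xi\rangle)+\langle y,\xi\rangle\ge\eta\|\xi\|/8\qquad(\xi\in Y). \tag{4.7}$$

Suppose that $d_2(a,b)\ge\eta R$. Then $a\ne0$. From $\|a+b\|\ge\langle\hat a,a+b\rangle$ we get $d_2(a,b)\le\|b\|\,\|\hat a-\hat b\|$, so $\|\hat a-\hat b\|\ge\eta$. Choose a unit vector $y\in S$ within $\eta/4$ of $(\hat a-\hat b)/\|\hat a-\hat b\|$. Then $\langle y,\hat a\rangle\ge\eta/4$ and $\langle-y,\hat b\rangle\ge\eta/4$.

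Suppose instead that $d_3(a,b)\ge\eta R$. Since $\ker A^*=(\operatorname{ran}A)^\perp$, there is a unit vector $y\in S\cap\ker A^*$ with $\langle-y,\hat b\rangle\ge\eta/4$. For this vector, $\langle y,s\rangle=0$.

In both situations, (4.7) yields $\langle y,s-z\rangle+K\Sigma_0\ge\eta\|z\|/8$. If $\Delta\ge\eta R/4$, then $T\ge0$ by (4.5). Otherwise $\|z\|\ge\eta R/4$, and

$$T\ge-2\Lambda R^2+\eta^2R/32\ge0.$$

This proves (i). If $l=0$, then Case 3 does not occur and $T\ge0$ throughout, which proves (ii). ∎

We can now prove the main theorem, which we state in the original coordinates.

**Theorem 4.5.** *Assume* (A1)–(A3). *Let $\mathcal D$ be any decomposition, and put $\mathcal D':=\mathcal D+Kh_0(\cdot-A\bar x)$ with $K$ sufficiently large.*

(i) *If $\nu=0$, then $N_{\mathcal D'}(0)<\infty$.*

(ii) *If $\nu\ge1$, then*

$$N_{\mathcal D'}(\varepsilon)=(\nu+1)\log^*(1/\varepsilon)+O(1)\qquad(\varepsilon\downarrow0),$$

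*and no fixed decomposition improves on this by more than an additive constant.*

*In particular, some decomposition has a finite $0$-certificate if and only if $\nu=0$.*

*Proof.* Assertion (i) is Proposition 4.4(ii). For (ii), take $R_0$ small and $R_{j+1}:=\exp(-R_j^{-1/3})$. Then $\omega(R_{j+1})\ge R_j^{2/3}/2\ge R_j$. By Lemma 2.4(i), the least $J$ with $2\Lambda R_J^2\le\varepsilon$ is $\log^*(1/\varepsilon)+O(1)$. Proposition 4.4(i) gives the upper bound, and Theorem 3.3 gives the remaining assertions. ∎

**Corollary 4.6.** *Assume* (A1)–(A3) *and $\nu\ge1$, and put $\varepsilon_k:=v(P)-v(D^k)$. For every decomposition, $\varepsilon_k>0$ for all $k$. For the decomposition $\mathcal D'$ of Theorem 4.5,*

$$\log^*(1/\varepsilon_k)=\frac{k}{\nu+1}+O(1)\qquad(k\to\infty).$$

*Proof.* For any decomposition, the least size of an $\varepsilon$-certificate is at most $k$ if $\varepsilon>\varepsilon_k$, and exceeds $k$ if $\varepsilon<\varepsilon_k$. So $\varepsilon_k>0$ by Theorem 3.3. For $\mathcal D'$, Theorem 4.5 shows that $\varepsilon_k\to0$. Applying it at $2\varepsilon_k$ and $\varepsilon_k/2$ gives the formula. ∎

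**Theorem 4.7.** *Assume* (A1)–(A3) *and $0<\alpha\le1$. Let $\mathcal D$ be of class $C^{1,\alpha}$, and put $\mathcal D':=\mathcal D+Kh_\alpha(\cdot-A\bar x)$ with $K$ sufficiently large. Then $\mathcal D'$ is of class $C^{1,\alpha}$. If $\mu=0$, then $N_{\mathcal D'}(0)<\infty$. If $\mu\ge1$, then, as $\varepsilon\downarrow0$,*

$$N_{\mathcal D'}(\varepsilon)=\begin{cases}(\mu+1)\dfrac{\log\log(1/\varepsilon)}{\log(1/\alpha)}+O(1),&0<\alpha<1,\\[2mm] \Theta(\log(1/\varepsilon)),&\alpha=1.\end{cases}$$

*Thus the bounds of Theorem 3.4 are sharp.*

*Proof.* The gradient of $h_\alpha$ is locally $\alpha$-Hölder. Apply Proposition 4.4, defining $R_{j+1}$ by $\omega(R_{j+1})=R_j$. For $\alpha<1$, Lemma 2.4(ii) shows that the least $J$ with $2\Lambda R_J^2\le\varepsilon$ is $L_\alpha(\varepsilon)+O(1)$. For $\alpha=1$, we have $R_j=2^{-j}R_0$. The lower bounds are those of Theorem 3.4, and a suitable $\mathcal D$ exists by Lemma 2.2. ∎

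*Example 4.1.* Let $X=Y=\mathbb R^2$, let $A$ be the identity, and put

$$f(x):=\|x\|^4+2x_1^2-x_2^2,\qquad g(z):=\|z\|^4-z_1^2+2z_2^2.$$

Then (A1)–(A3) hold with $\bar x=0$, $v(P)=0$, $\nu=1$, and $\mu=2$. The objective of $(D^F)$ is even and concave, so $v(D^F)=\min f+\min g=-1/2$. The obvious decomposition, with $f_2(x)=x_2^2$ and $g_2(z)=z_1^2$, needs at least $c\log(1/\varepsilon)$ multipliers. The optimal count in class $C^{1,1/2}$ is $3\log_2\log(1/\varepsilon)+O(1)$. Over all decompositions it is $2\log^*(1/\varepsilon)+O(1)$.

*Remark 4.1.* The additive constant in Theorem 3.3 must depend on $\mathcal D$. Inequality (4.6) holds for $h=K\|\cdot\|^2$ and all $a,b$, and it gives

$$N_{\mathcal D+K\|\cdot\|^2}\big(\rho_2^2/(2K)\big)\le m+1.$$

So $m+1$ multipliers suffice for each $\varepsilon>0$ if the decomposition may change with $\varepsilon$. This observation, like Case 1 above, is a form of exact penalization; see [4].

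## 5. Linear perturbations and stable bounds.

Stable duality, in the sense of [11], concerns the family of problems

$$(P_p)\qquad\inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\}.$$

Let $N_{\mathcal D,p}(\varepsilon)$ be the number in Definition 2.1 for $(P_p)$ and the decomposition $(f_1-p,f_2,g_1,g_2)$. We determine the best order of growth that one decomposition can achieve for all small $p$.

**Lemma 5.1.** *There is an open neighborhood $U$ of $0$ with the following properties.*

(i) *For $p\in U$, problem $(P_p)$ satisfies* (A1)–(A3) *with the same $\nu$ and $\mu$. The map from $p$ to its solution $x_p$ is a $C^1$ diffeomorphism of $U$ onto a neighborhood of $\bar x$.*

(ii) *Let $d$ be given by Lemma* 4.2(ii) *for $(P)$. The normalized data of $(P_p)$ satisfy Lemma 4.3 with this $d$ and with constants independent of $p\in U$.*

*Proof.* The function $\varphi:=f+g\circ A$ is strongly convex on a ball about $\bar x$. Outside that ball, $\varphi(x)-\varphi(\bar x)\ge c\|x-\bar x\|$ by (A1) and (A2). For small $p$, the inverse function theorem defines $x_p:=(\nabla\varphi)^{-1}(p)$ near $\bar x$, and the preceding facts give

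$$\varphi(x)-\varphi(x_p)-\langle p,x-x_p\rangle\ge c\min\{1,\|x-x_p\|^2\},$$

with $c$ independent of $p$. Also, (A2) holds with a common $\rho$, both before and after normalization. Continuity of the Hessians and (A3) now give (i).

These uniform estimates, together with the local Lipschitz continuity of $g$, give (4.3) with common constants for the normalized functions $f^p,g^p$. Moreover,

$$f^p(x)+g^p(z)=q(x,z)+o(\|x\|^2+\|z\|^2)\qquad\text{as }(p,x,z)\to0.$$

If part (ii) or (iii) of Lemma 4.3 failed to hold uniformly near $p=0$, we would obtain the sequences $(x_i,z_i)$ in its proof with parameters $p_i\to0$. The same limit argument would contradict (4.2). This proves (ii), after shrinking $U$. ∎

**Theorem 5.2.** *Assume* (A1)–(A3) *and $\nu\ge1$. Let $U$ be as in Lemma 5.1, and let $\mathcal D$ be any decomposition.*

(i) *For Lebesgue almost every $p\in U$,*

$$\liminf_{\varepsilon\downarrow0}\frac{N_{\mathcal D,p}(\varepsilon)}{\log(1/\varepsilon)}>0.$$

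(ii) *If $\mathcal D':=\mathcal D+K\|\cdot\|^2$ with $K$ sufficiently large, then there is $C$ such that $N_{\mathcal D',p}(\varepsilon)\le C\log(1/\varepsilon)$ for all $p\in U$ and $0<\varepsilon\le1/2$.*

*Proof.* (i) By Alexandrov's theorem [9, section 6.4], a real-valued convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point. By Lemma 5.1(i), $f_2+g_2\circ A$ has such an expansion at $x_p$ for almost every $p\in U$. Fix such a $p$, and normalize $(P_p)$ as in Remark 2.2. Then $\chi(x)=\langle w,x\rangle+O(\|x\|^2)$ for some $w$, so $\operatorname{osc}(r)=O(r)$.

Let $S$ be an $\varepsilon$-certificate, and apply Lemma 3.1 with $\beta=0$ and a fixed $\theta$. For every sufficiently small $r\ge\sqrt{\varepsilon/\delta}$, some $\xi\in\Xi$ satisfies $\langle\xi,\theta\rangle\in[\delta r,Cr]$. For small $\varepsilon$, a geometric sequence of values of $r$ yields at least $c\log(1/\varepsilon)$ disjoint intervals of this form. This proves (i).

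(ii) We have $h_1=2\|\cdot\|^2$, and $K\|\cdot-Ax_p\|^2$ differs from $K\|\cdot\|^2$ by an affine function. Adding affine functions to $f_2$ and $g_2$ does not change their families of Young–Fenchel gaps, so by (2.1) it does not change the certificates. By Lemma 5.1(ii), Proposition 4.4 applies with $\alpha=1$, $R_j=2^{-j}R_0$, and constants independent of $p$. Taking $J=O(\log(1/\varepsilon))$ completes the proof. ∎

## REFERENCES

[1] A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program., 169 (2018), pp. 69–94.

[2] D. Bertsimas and C. Caramanis, *Finite adaptability in multistage linear optimization*, IEEE Trans. Automat. Control, 55 (2010), pp. 2751–2766.

[3] I. M. Bomze and M. Locatelli, *Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches*, Comput. Optim. Appl., 28 (2004), pp. 227–245.

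[4] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[5] J. Cheeger, *Quantitative differentiation: A general formulation*, Comm. Pure Appl. Math., 65 (2012), pp. 1641–1670.

[6] C. Davis, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[7] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952), pp. 295–300.

[8] K. Du and R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994), pp. 253–265.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[10] M. D. Fajardo and J. Vidal-Nunez, *On Fenchel c-conjugate dual problems for DC optimization: Characterizing weak, strong and stable strong duality*, preprint, arXiv:2501.08061, 2025.

[11] D. H. Fang, C. Li, and X. Q. Yang, *Stable and total Fenchel duality for DC optimization problems in locally convex spaces*, SIAM J. Optim., 21 (2011), pp. 730–760.

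[12] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, *K-adaptability in two-stage robust binary programming*, Oper. Res., 63 (2015), pp. 877–891.

[13] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math., 9 (1959), pp. 707–713.

[14] S. Kedad-Sidhoum, A. Medvedev, and F. Meunier, *Finite adaptability in two-stage robust optimization: Asymptotic optimality and tractability*, preprint, arXiv:2305.05399, 2023.

[15] J. Kurtz, *Bounding the optimal number of policies for robust K-adaptability*, preprint, arXiv:2409.12630, 2024.

[16] C. Li, D. H. Fang, G. López, and M. A. López, *Stable and total Fenchel duality for convex optimization problems in locally convex spaces*, SIAM J. Optim., 20 (2009), pp. 1032–1051.

[17] F. M. Pirani, *DC decompositions and cutting-plane approximation: Geometry and complexity*, preprint, arXiv:2609.28319, 2026.

[18] Z. Rezaei, N. Wei, and E. Han, *Scalable finite adaptability via polyhedral partition and learning*, preprint, arXiv:2606.06927, 2026.

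[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[20] J. F. Toland, *Duality in nonconvex optimization*, J. Math. Anal. Appl., 66 (1978), pp. 399–415.

[21] A. Wechsung, S. D. Schaber, and P. I. Barton, *The cluster problem revisited*, J. Global Optim., 58 (2014), pp. 429–438.
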